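# Controller Order and Decay Rates in Robust Output Regulation of Stable Single-Input Single-Output Diffusion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states a linear time-invariant robust controller needs in order to achieve a given exponential decay rate. The plant is a stable single-input single-output regular linear system. At infinity, in a sector wider than a half-plane, its transfer function $P$ is bounded above and below by functions of the form $e^{-c|s|^\gamma}$ with $0<\gamma<1$. We consider decay rates below a constant determined by the plant, and frequencies that stay away from the zeros of $P$. We prove a quantitative internal model principle and construct controllers that match it. This determines (i) the best rate of minimal order controllers on the logarithmic scale, when the exosystem has dimension $o(\Omega^\gamma)$ and top frequency $\Omega$, (ii) the best rate of each order $4\le n\le\omega^\gamma$ up to a constant factor, for a real plant and a sinusoid of high frequency $\omega$, and (iii) the least order for a prescribed rate up to a constant factor, for exosystems of any dimension. For a heat equation on the unit interval with control and observation at opposite ends, tracking $\sin\omega t$ at a fixed small rate requires $(1+o(1))\sqrt{2\omega}/\log\omega$ states, although the internal model has two.

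## 1 Introduction

This paper concerns the speed at which a low order controller can regulate a linear infinite-dimensional system

$$\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad y(t)=C_\Lambda x(t)+Du(t).\tag{1}$$

The disturbance and the reference signal come from an exosystem

$$\dot v(t)=Sv(t),\qquad w(t)=Ev(t),\qquad y_{\rm ref}(t)=-Fv(t)\tag{2}$$

on $\mathbb C^r$ with $\sigma(S)=\{i\omega_1,\dots,i\omega_q\}\subset i\mathbb R$. The error $e=y-y_{\rm ref}$ is to be driven to zero, robustly, by a controller

$$\dot z(t)=\mathcal G_1z(t)+\mathcal G_2e(t),\qquad u(t)=Kz(t).\tag{3}$$

By the internal model principle [3, 14], a robust controller for a scalar output has at least $r$ states. For stable plants, low-gain designs attain this number [2, 6, 10, 16]. In particular, Paunonen [12, Thm. 4.1] constructs a minimal order controller for stable regular linear systems and diagonal exosystems, and shows that the error decays exponentially. The rate is not estimated. We ask how far this theorem can be improved, either by choosing the parameters differently or by adding states.

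For parabolic systems, the later results are sufficient conditions. Paunonen and Phan [13] obtain a prescribed stability margin with finite-dimensional controllers of sufficiently high, unspecified order. They also observe that these typically converge faster than low-gain controllers. Li, Fridman and Weiss [9] certify a sufficient order by linear matrix inequalities. The lower bounds in [8, 11] count the states that are needed for regulation itself and do not involve a rate. Optimal decay rates at a fixed order have been studied for finite-dimensional plants in [1, 7]. We know of no earlier result that determines how the required order depends on the frequencies and the rate.

We answer this question for stable single-input single-output plants whose transfer function $P$ decays like a stretched exponential with exponent $\gamma$ (Assumption 2.1). Heat equations with separated control and observation are the main examples, and for them $\gamma=1/2$. Throughout, the rate $\alpha$ is at most a constant $\alpha_0$, and the frequencies stay away from the zeros of $P$. We write $\Omega=1+\max_k|\omega_k|$.

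The first main result, Theorem 3.3, is a quantitative internal model principle. The classical principle requires an eigenvalue of $\mathcal G_1$ at each $i\omega\in\sigma(S)$. We show that a controller with rate $\alpha$ and order $o(|\omega|^\gamma)$ must have at least

$$(1-o(1))\,\frac{\log(1/|P(i\omega)|)}{\log(|\omega|/\alpha)}$$

eigenvalues within distance $\kappa|\omega|$ of $i\omega$, for any fixed $\kappa>0$, as $|\omega|\to\infty$. Nothing is assumed about the gains, the structure or the stability of the controller.

The remaining results show that this bound is sharp. For $r=o(\Omega^\gamma)$, the best rate of a minimal order controller is $(\min_k|P(i\omega_k)|)^{1+o(1)}$ (Theorem 5.1). Thus the controller of [12] converges slowly because of its order, and no tuning can repair this. For a real plant and one sinusoid of high frequency $\omega$, the best rate of order $n$ is comparable to

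$$\min\Big\{1,\ \omega\Big(|P(i\omega)|\,\big(\omega/n^{1/\gamma}\big)^{n-1}\Big)^{1/\lfloor n/2\rfloor}\Big\},$$

uniformly for $4\le n\le\omega^\gamma$ (Theorem 6.1).

Finally, we find the least order for a prescribed rate. For well separated simple high frequencies we obtain the exact leading term (Theorem 7.1). For an arbitrary exosystem, with clusters and Jordan blocks allowed, the least order is comparable to $r$ plus a weighted logarithmic capacity of $\sigma(S)$ (Theorem 7.2).

Section 2 contains the assumptions, and Section 3 the lower bound. The controller structure is introduced in Section 4 and applied in Sections 5–7. In Section 8 we consider two heat equations, one of which is a channel of the example in [12].

## 2 The Plant, the Exosystem and the Decay Rate

We write $\langle s\rangle=1+|s|$, and $\Delta(a,\rho)$ is the closed disc with centre $a$ and radius $\rho$. For a polynomial $f$ we set $\|f\|_R=\max_{|s|\le R}|f(s)|$. For a monic polynomial $p$, the space of functions $f/p$ with $\deg f<\deg p$ is denoted by $\mathcal R(p)$.

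The plant (1) is a regular linear system [17, 18] on a Banach space, with scalar input and output. Its transfer function is $P(s)=C_\Lambda R(s,A_{-1})B+D$. The plant is *real* if $P(\bar s)=\overline{P(s)}$.

**Assumption 2.1.** The semigroup generated by $A$ is exponentially stable. There exist $0<\gamma<1$, $0<\theta<\pi/2$ and $R_0,c_1,c_2>0$ such that $P$ extends analytically to $\{|s|>R_0,\ |\arg s|<\pi/2+\theta\}$ and satisfies there

$$e^{-c_2|s|^\gamma}\le|P(s)|\le e^{-c_1|s|^\gamma}.\tag{4}$$

We fix a closed set $\mathcal F\subset\mathbb R$ with bounded complement such that $P(i\omega)\ne0$ on $\mathcal F$. If $P$ has no imaginary zeros, we can take $\mathcal F=\mathbb R$. All frequencies $\omega_k$ are assumed to belong to $\mathcal F$. As in [12], the matrix $S$ has one Jordan block, of size $n_k$, for each $i\omega_k$. We define

$$h(\omega)=\log\frac1{|P(i\omega)|},\qquad \Omega=\max_k\langle\omega_k\rangle .$$

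The letters $c$ and $M$ denote positive constants that depend only on the plant and on $\mathcal F$, and they may change between occurrences. We write $a\asymp b$ if $cb\le a\le Mb$.

We can fix $0<\delta\le1/10$ with the following properties. The growth bound of the plant is less than $-\delta$. The function $P$ is analytic near $\Sigma=\{\operatorname{Re}s\ge-4\delta\langle\operatorname{Im}s\rangle\}$, and $|P(s)|\le Me^{-c_1|s|^\gamma}$ on $\Sigma$. For $\omega\in\mathcal F$, the disc $\Delta(i\omega,2\delta\langle\omega\rangle)\subset\Sigma$ contains no zeros of $P$, and on this disc

$$\Big|\frac{P'(s)}{P(s)}\Big|\le M\langle\omega\rangle^{\gamma-1},\qquad \big|\log|P(s)|+h(\omega)\big|\le M\langle\omega\rangle^{\gamma-1}|s-i\omega|.\tag{5}$$

For large $|\omega|$, (5) follows from (4) and the gradient estimate for the harmonic function $\log|P|$. For the other $\omega\in\mathcal F$ it follows by compactness. We also have $c\langle\omega\rangle^\gamma-M\le h(\omega)\le M\langle\omega\rangle^\gamma$ on $\mathcal F$. We set $\alpha_0=\delta/16$.

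A controller (3) on $\mathbb C^n$ is a *regulator of order $n$* if it solves the robust output regulation problem of [12, Sec. 3]. This means that the closed-loop semigroup $T_e(t)$ is exponentially stable, that $e^{a\,\cdot}e(\cdot)\in L^2(0,\infty)$ for some $a>0$ and all initial states, and that the latter property survives all admissible perturbations that preserve closed-loop stability. We only use the following characterization.

**Theorem 2.2** ([12, Thm. 3.4], [14]). *A controller is a regulator if and only if $T_e(t)$ is exponentially stable and $\mathcal G_1$ has a Jordan chain of length at least $n_k$ at $i\omega_k$ for every $k$.*

The *decay rate* of a regulator is the negative of the growth bound of $T_e(t)$.

**Definition 2.3.** For $0<\alpha\le\alpha_0$, let $n^*(S,\alpha)$ be the least order of a regulator with decay rate at least $\alpha$. For $n\ge r$, let
$$\alpha_n(S)=\sup\{\alpha\in(0,\alpha_0]\mid n^*(S,\alpha)\le n\}.$$

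A regulator of order less than $n$ can be padded with decoupled stable states. In estimating $\alpha_n(S)$ we may therefore assume that the order is exactly $n$.

With a controller of order $n$ we associate

$$d(s)=\det(s-\mathcal G_1),\qquad N(s)=K\operatorname{adj}(s-\mathcal G_1)\mathcal G_2,\qquad \chi=d-PN.$$

Then $\deg N\le n-1$ and $\chi(s)=\det(s-\mathcal G_1-\mathcal G_2P(s)K)$. Suppose that $\operatorname{Re}s\ge-\delta$ and that $z\neq0$ is in the kernel of the last matrix. Then $(R(s,A_{-1})BKz,z)$ is an eigenvector of the closed-loop generator with eigenvalue $s$. Hence a regulator with decay rate at least $\alpha\in(0,\alpha_0]$ satisfies

$$\chi(s)\ne0\qquad\text{for }\operatorname{Re}s>-\alpha.\tag{6}$$

## 3 A Quantitative Internal Model Principle

A lower bound for all controllers has to exclude the possibility that a very high gain compensates for the smallness of $P(i\omega)$. The first lemma shows that closed-loop stability alone limits the gain.

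**Lemma 3.1.** *Let $d$ be monic of degree $n\ge1$, let $\deg N\le n-1$, and assume that $\chi=d-PN$ has no zeros in $\operatorname{Re}s>0$. Then*

$$\|N\|_R\le M^n\big(R/n^{1/\gamma}\big)^{n-1}\|d\|_R\qquad\text{for all }R\ge n^{1/\gamma}.$$

*Proof.* We use two consequences of Bernstein's lemma [15, Sec. 5.5]. If $\deg f\le n$, then $|f(z)|\le\max\{1,|z|\}^n\|f\|_1$. Moreover, for every nondegenerate compact interval $I$ there is $c_I>0$ such that $\max_I|f|\ge c_I^n\|f\|_1$.

We first show that there is a constant $M_0\ge1$ such that

$$\|N\|_{\rho}\le e^{M_0n}\|d\|_{\rho},\qquad \rho=(M_0n)^{1/\gamma}.\tag{7}$$

Suppose not. Then for every $j\in\mathbb N$ there are $n,d,N$ as in the lemma with $\log(\|N\|_R/\|d\|_R)>R^\gamma$ at $R=(jn)^{1/\gamma}$. The left-hand side is continuous in $R$ and bounded above as $R\to\infty$. We can therefore increase $R$ until

$$\log(\|N\|_R/\|d\|_R)=R^\gamma=:L\ge jn.$$

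As $j\to\infty$ we have $R\to\infty$ and $n=o(L)$. Let $\tilde d(z)=d(Rz)/\|d\|_R$ and $\tilde N(z)=N(Rz)/\|N\|_R$. Since $\chi$ has no zeros in the right half-plane, the functions

$$u_j(z)=\frac1L\log\frac{|\chi(Rz)|}{\|d\|_R}=\frac1L\log\big|\tilde d(z)-e^LP(Rz)\tilde N(z)\big|$$

are harmonic there. They satisfy $u_j\le1+o(1)$ locally uniformly.

Define $a,b>0$ by $c_2(2a)^\gamma=1/2$ and $c_1b^\gamma=2$, and let $\mathcal U=\{\operatorname{Re}z>0,\ |z|>b\}$. By (4), $|e^LP(Rz)\tilde N(z)|\le e^{-L+o(L)}$ locally uniformly on $\mathcal U$. The two polynomial estimates for $\tilde d$ now give $u_j\le o(1)$ locally uniformly on $\mathcal U$, and $\max_{[2b,3b]}u_j\ge-o(1)$.

By Harnack's theorem, a subsequence of $(u_j)$ converges locally uniformly in the right half-plane to a harmonic function $u$. This function is nonpositive on $\mathcal U$ and vanishes at a point of $[2b,3b]$. The maximum principle gives $u=0$ on $\mathcal U$, and hence on the whole half-plane.

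On the other hand, $|P(Rz)|\ge e^{-L/2}$ for $z\in[a,2a]$ and large $j$. Therefore
$$\max_{[a,2a]}e^{Lu_j}\ge e^{L/2}c^n-M^n,$$
and $\max_{[a,2a]}u\ge1/2$. This contradiction proves (7).

If $R\ge\rho$, the claim follows from (7), $\|N\|_R\le(R/\rho)^{n-1}\|N\|_\rho$ and $\|d\|_\rho\le\|d\|_R$. If $n^{1/\gamma}\le R<\rho$, it follows from (7), $\|N\|_R\le\|N\|_\rho$ and $\|d\|_\rho\le M_0^{n/\gamma}\|d\|_R$. ∎

**Lemma 3.2.** *Let $d$ and $N$ be as in Lemma 3.1, and let $\mu_1,\dots,\mu_n$ be the zeros of $d$. Let $\omega\in\mathbb R$ satisfy $\langle\omega\rangle^\gamma\ge n$, and let $0<\tau\le\langle\omega\rangle$. Then there is $\rho\in(0,\tau)$ such that on the circle $|s-i\omega|=\rho$ we have $d(s)\ne0$ and*

$$\Big|\frac{N(s)}{d(s)}\Big|\le M^n\Big(\frac{\langle\omega\rangle}{n^{1/\gamma}}\Big)^{n-1}\prod_{j=1}^n\Big(1+\frac{\langle\omega\rangle}{\tau+|\mu_j-i\omega|}\Big).$$

*Proof.* For every $t\ge0$,

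$$\frac1\tau\int_0^\tau\log|\rho-t|\,d\rho\ge\log(\tau+t)-3.$$

Indeed, for $t\le2\tau$ the mean is at least $\log(\tau/2)-1$, and for $t\ge2\tau$ we have $|\rho-t|\ge(\tau+t)/3$. Summing over $t_j=|\mu_j-i\omega|$, we find $\rho\in(0,\tau)$ such that on the circle
$$|d(s)|\ge\prod_j|\rho-t_j|\ge e^{-3n}\prod_j(\tau+t_j).$$
It remains to apply Lemma 3.1 with $R=2\langle\omega\rangle$ and to use $\|d\|_R\le\prod_j(3\langle\omega\rangle+t_j)$. ∎

The main result of this section is the following.

**Theorem 3.3.** *Consider a regulator of order $n$ with decay rate at least $\alpha\in(0,\alpha_0]$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\mathcal G_1$, with algebraic multiplicities. Then for every $i\omega\in\sigma(S)$ with $\langle\omega\rangle^\gamma\ge n$,*

$$\sum_{j=1}^n\log\Big(1+\frac{\langle\omega\rangle}{\alpha+|\mu_j-i\omega|}\Big)\ \ge\ h(\omega)-(n-1)\log\frac{\langle\omega\rangle}{n^{1/\gamma}}-Mn.\tag{8}$$

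*The right-hand side is $(1-o(1))h(\omega)$ as $n/\langle\omega\rangle^\gamma\to0$.*

*Proof.* Take the circle of Lemma 3.2 with $\tau=\alpha$. By (6), $\chi$ has no zeros inside it, whereas $d(i\omega)=0$ by Theorem 2.2. Rouché's theorem implies that $|PN/d|\ge1$ at some point of the circle. At this point $|P(s)|\le Me^{-h(\omega)}$ by (5), and Lemma 3.2 gives (8).

With $t=n/\langle\omega\rangle^\gamma$, the two subtracted terms add up to at most $\langle\omega\rangle^\gamma\, t\,(\gamma^{-1}\log(1/t)+M)$. This proves the last claim. ∎

**Remark 3.4.** If a regulator violates (8), the proof produces a zero of $\chi/d$ with real part greater than $-\alpha$. This is a pole of the transfer function $-d/\chi$ from $y_{\rm ref}$ to $e$. The slow mode is therefore visible in the regulation error.

## 4 The Controller Structure

Our controllers are built from two rational functions with a common denominator. The parametrization is that of internal model control [4], with the product $PQ$ replaced by a rational function $H$ that requires no further states.

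**Lemma 4.1.** *Let $0<\alpha\le\alpha_0$, and let $p$ be monic of degree $n$ with all its zeros in $\operatorname{Re}s\le-\alpha$. Assume that $H,Q\in\mathcal R(p)$ have the following properties.*

*(i) For every $k$, the function $1-H$ has a zero of order at least $n_k$ at $i\omega_k$.*

*(ii) $|H(s)-P(s)Q(s)|\le1/2$ for $\operatorname{Re}s>-\alpha$.*

*Then there is a regulator of order $n$ with decay rate at least $\alpha$. Its matrices can be chosen real if $p$, $H$ and $Q$ have real coefficients.*

*Proof.* Let $(G,\mathcal G_2)$ be the controllable companion pair of $p$. Choose row vectors $K_H$ and $K$ such that $H(s)=K_H(s-G)^{-1}\mathcal G_2$ and $Q(s)=-K(s-G)^{-1}\mathcal G_2$, and set $\mathcal G_1=G+\mathcal G_2K_H$. The pair $(\mathcal G_1,\mathcal G_2)$ is controllable, so $\mathcal G_1$ has one Jordan block for each eigenvalue. Since $\det(s-\mathcal G_1)=p(s)(1-H(s))$, condition (i) provides the Jordan chains required in Theorem 2.2.

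Consider the cascade of the plant with
$$\dot z=Gz+\mathcal G_2f,\qquad u=Kz,\qquad g=y+K_Hz,$$
where $f$ is the input and $g$ is the output. This is a regular linear system with transfer function $H-PQ$. Its semigroup $T_c(t)$ has growth bound at most $-\alpha$, and the feedback $f=g$ yields the closed-loop semigroup.

Let $\nu>-\alpha$, and use the space $L^2_\nu$ with norm $\|e^{-\nu\,\cdot}f\|_{L^2}$. The output map $\Psi$ of the cascade is bounded into $L^2_\nu$. Its input maps $\Phi_t$ have norm $O(e^{\nu t})$ on $L^2_\nu$. By (ii), its input-output map $\mathbb F$ has norm at most $1/2$. The feedback formula [17, Ch. 7], [18]
$$T_e(t)=T_c(t)+\Phi_t(I-\mathbb F)^{-1}\Psi$$
gives $\|T_e(t)\|=O(e^{\nu t})$. Thus the decay rate is at least $\alpha$, and Theorem 2.2 applies. ∎

The functions $H$ and $Q$ can be assembled from pieces, each of which serves one group of frequencies. Let $0<\alpha\le\alpha_0$.

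**Step 1°:** Partition the frequencies into groups $\mathcal E_1,\dots,\mathcal E_J$. For each $j$ choose a compact set $V_j\subset\bigcup_{\omega\in\mathcal F}\Delta(i\omega,\delta\langle\omega\rangle)$ and a monic polynomial $p_j$ whose zeros lie in $V_j\cap\{\operatorname{Re}s\le-\alpha\}$.

**Step 2°:** Choose $H_j\in\mathcal R(p_j)$ such that $1-H_j$ has a zero of order at least $n_k$ at $i\omega_k$ whenever $\omega_k\in\mathcal E_j$. Define
$$W_j=V_1\cup\dots\cup V_j,\qquad\varepsilon_j=\sup_{s\notin V_j}|H_j(s)|,\qquad \Lambda_j=\max_{s\in W_j}\langle s\rangle\cdot\max_{s\in W_j}|P(s)|^{-1}.$$

**Step 3°:** Set $p=\prod_jp_j$ and $H=1-\prod_j(1-H_j)$. Let $Q$ be the sum of the principal parts of $H/P$ at the zeros of $p$. Realize the controller as in Lemma 4.1.

**Theorem 4.2.** *There is $c_0>0$, depending only on the plant and on $\mathcal F$, such that if $\sum_j\varepsilon_j\Lambda_j\le c_0$, then the above controller is a regulator of order $\sum_j\deg p_j$ with decay rate at least $\alpha$.*

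*Proof.* We have $H,Q\in\mathcal R(p)$, and condition (i) of Lemma 4.1 holds by construction. Since $\Lambda_j\ge c$, a small $c_0$ ensures that $\sum_j\varepsilon_j\le1$.

Write $H=\sum_j\tilde H_j$, where $\tilde H_j=H_j\prod_{l<j}(1-H_l)$. The poles of $\tilde H_j$ lie in $W_j$, and $|\tilde H_j|\le3\varepsilon_j$ outside $W_j$. Let $Q_j$ be the sum of the principal parts of $\tilde H_j/P$ in $W_j$, so that $Q=\sum_jQ_j$.

By (5), $|P|^{-1}\le M\max_{W_j}|P|^{-1}$ on the $\delta$-neighbourhood of $W_j$. Lemma A.1 with $\tau=\delta$ therefore gives
$$|\tilde H_j/P-Q_j|\le M\varepsilon_j\Lambda_j\ \text{ on }W_j,\qquad |Q_j|\le M\varepsilon_j\Lambda_j\ \text{ outside }W_j.$$
Since $P$ is bounded on $\Sigma$, we obtain $|\tilde H_j-PQ_j|\le M\varepsilon_j\Lambda_j$ for $\operatorname{Re}s>-\alpha$. Summing over $j$ proves condition (ii) when $c_0$ is small. ∎

## 5 The Decay Rate of Minimal Order Controllers

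In this section we consider all regulators of order $r$. When $S$ is diagonal, they include those of [12, Sec. 4]. Let $P_S=\min_k|P(i\omega_k)|$.

**Theorem 5.1.** *If $r\le\Omega^\gamma$, then*

$$\frac{c}{r\Omega}\,P_S\ \le\ \alpha_r(S)\ \le\ \Big(\frac{2\Omega^\gamma}{r}\Big)^{Mr}P_S .$$

*The lower estimate holds for every $r$. In particular, $\alpha_r(S)=P_S^{\,1+o(1)}$ as $r/\Omega^\gamma\to0$.*

*Proof.* Let $d_S(s)=\det(s-S)$. For the lower estimate we use one group, with
$$V_1=\bigcup_k\Delta(i\omega_k,\delta),\qquad p_1(s)=d_S(s+\alpha),\qquad H_1=1-d_S/p_1.$$
If $r\alpha\le\alpha_0$, then $\varepsilon_1\le(1+2\alpha/\delta)^r-1\le Mr\alpha$. By (5), $\Lambda_1\le M\Omega/P_S$. Thus Theorem 4.2 applies with $\alpha=cP_S/(r\Omega)$.

We turn to the upper estimate. Since $P_S\ge e^{-M\Omega^\gamma}$, it is trivial when $r/\Omega^\gamma$ is bounded below by a positive constant. We may therefore assume that $r/\Omega^\gamma$ is small, and in particular that $\Omega$ is large. Choose $i\omega\in\sigma(S)$ with $|P(i\omega)|=P_S$. Then $h(\omega)\ge c\Omega^\gamma$. Hence $\langle\omega\rangle\ge c\Omega$, and we may assume $r\le\delta\langle\omega\rangle^\gamma$.

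Consider a regulator of order $r$ with decay rate at least $\alpha\in(0,\alpha_0]$. By Theorem 2.2, $d=d_S$. Lemma 3.2 with $\tau=r\langle\omega\rangle^{1-\gamma}$, together with (5), gives a circle $\Gamma$ around $i\omega$ of radius less than $\delta\langle\omega\rangle$ on which
$$|PN/d|\le\varepsilon:=(2\Omega^\gamma/r)^{Mr}P_S .$$
If $\varepsilon>1/2$, there is nothing to prove. Otherwise $\chi$ and $d$ have the same number $m\ge1$ of zeros inside $\Gamma$, which we denote by $\lambda_j$ and $\mu_j$. The argument principle and an integration by parts give

$$\sum_{j=1}^m(\lambda_j-\mu_j)=-\frac1{2\pi i}\int_\Gamma\log\Big(1-\frac{PN}{d}\Big)ds .$$

We have $\operatorname{Re}\mu_j=0$, and $\operatorname{Re}\lambda_j\le-\alpha$ by (6). Hence $\alpha\le2\Omega\varepsilon$. The factor $2\Omega$ can be absorbed by increasing $M$, because $\Omega^\gamma\le(2\Omega^\gamma/r)^r$.

The last claim follows from $\log(1/P_S)\asymp\Omega^\gamma$ for large $\Omega$. ∎

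## 6 The Optimal Decay Rate for a Sinusoid

We now assume that the plant is real and that $S=S_\omega=\operatorname{diag}(i\omega,-i\omega)$, where $\omega\ge1$ and $\pm\omega\in\mathcal F$. For $n\ge4$ we define

$$k=\lfloor n/2\rfloor,\qquad a_n(\omega)=\omega\Big(|P(i\omega)|\,\big(\omega/n^{1/\gamma}\big)^{n-1}\Big)^{1/k}.$$

To reach the optimal rate, we choose $Q$ first and place all its zeros at the origin, where the gain of the plant is not small. Let $0<\alpha\le\alpha_0$.

**Step 1°:** For $\beta=4\alpha e^{i\phi}$ with $|\phi|\le\pi/3$, define

$$p(s)=(s-i\omega+\beta)^k(s+i\omega+\bar\beta)^k(s+\omega)^{n-2k},\qquad \zeta=\frac{p(i\omega)}{(i\omega)^{n-1}P(i\omega)} .$$

As $\phi$ runs through its range, the argument of $\beta(2i\omega+\bar\beta)$ changes by more than $\pi/2$. Since $k\ge2$, the argument of $\zeta$ changes by more than $\pi$. We fix $\phi$ so that $\zeta$ is real, and set $Q(s)=\zeta s^{n-1}/p(s)$. Then $P(\pm i\omega)Q(\pm i\omega)=1$.

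**Step 2°:** Let $V=\Delta(i\omega,\delta\omega)\cup\Delta(-i\omega,\delta\omega)$. Let $H_0$ be the sum of the principal parts of $PQ$ in $V$.

**Step 3°:** Let $g_+(s)=\beta/(s-i\omega+\beta)$ and $g_-(s)=\bar\beta/(s+i\omega+\bar\beta)$. Since $|g_-(i\omega)|\le1/2$, the equation
$$\xi+\bar\xi g_-(i\omega)=1-H_0(i\omega)$$
has a solution with $|\xi|\le2|1-H_0(i\omega)|$. Set $H=H_0+\xi g_++\bar\xi g_-$, and realize the controller as in Lemma 4.1.

**Theorem 6.1.** *Assume that the plant is real, $\omega\ge1$, $\pm\omega\in\mathcal F$ and $4\le n\le\omega^\gamma$. Then*

$$\alpha_n(S_\omega)\asymp\min\{1,a_n(\omega)\},$$

*with constants independent of $n$ and $\omega$. The lower estimate is achieved by the above controller, whose matrices are real.*

*Proof.* Consider any regulator of order $n$ with decay rate at least $\alpha\in(0,\alpha_0]$. One of the half-planes $\pm\operatorname{Im}s>0$ contains at most $k$ eigenvalues of $\mathcal G_1$. We apply (8) at the point $\pm i\omega$ in this half-plane. Every other eigenvalue contributes at most $\log3$, and so

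$$k\log(3\omega/\alpha)\ge h(\omega)-(n-1)\log(\omega/n^{1/\gamma})-Mn .$$

Since $n\le3k$, this gives $\alpha\le Ma_n(\omega)$, which proves the upper estimate.

For the lower estimate, let $\alpha=c_*\min\{1,a_n(\omega)\}$ with $0<c_*\le\alpha_0$. The zeros of $p$ have real parts at most $-2\alpha$. The functions $H,Q\in\mathcal R(p)$ have real coefficients, and $H(\pm i\omega)=1$. It remains to verify condition (ii) of Lemma 4.1.

On $\Sigma\setminus V$, every linear factor of $p$ has modulus at least $\delta\omega/2$. Moreover,

$$|\zeta|\le\frac{M^k\alpha^k\omega^{1-k}}{|P(i\omega)|},\qquad \sup_{s\in\Sigma}|s^{n-1}P(s)|\le M\sup_{t\ge0}t^{n-1}e^{-c_1t^\gamma}\le M^nn^{(n-1)/\gamma}.$$

Thus on $\Sigma\setminus V$ we have

$$|PQ|\le \frac{M^k\alpha^k\,n^{(n-1)/\gamma}}{\omega^{k+n-1}|P(i\omega)|}=\Big(\frac{M\alpha}{a_n(\omega)}\Big)^k\le(Mc_*)^k=:\varepsilon .$$

Lemma A.1 with $R=2\omega$ and $\tau=\delta\omega$ gives $|H_0-PQ|\le M\varepsilon$ on $\Sigma$. Evaluating at $i\omega$, we get $|\xi|\le M\varepsilon$. Since $|g_\pm(s)|\le4$ for $\operatorname{Re}s>-\alpha$, we have $|H-PQ|\le M\varepsilon$ in this half-plane. This is at most $1/2$ for a small $c_*$ that is independent of $n$ and $\omega$. ∎

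**Remark 6.2.** The proof of the upper estimate also applies to $n=2$ and $n=3$. Together with Theorems 5.1 and 6.1, it shows that for every fixed $n\ge2$
$$\alpha_n(S_\omega)=\omega^{O(1)}|P(i\omega)|^{1/\lfloor n/2\rfloor}\qquad\text{as }\omega\to\infty.$$
In particular, no bounded number of additional states gives a rate that is independent of $\omega$.

## 7 The Least Order for a Prescribed Decay Rate

In this section the plant need not be real.

### 7.1 Separated Frequencies

For separated frequencies the requirements of Theorem 3.3 add up, and the leading constant in (8) is attained.

**Theorem 7.1.** *For all $\kappa,\varepsilon\in(0,1)$ there exists $\Omega_*$ with the following property. Let $S$ be diagonal, with $\Omega\ge\Omega_*$, $|\omega_k|\ge\kappa\Omega$ for all $k$, and $|\omega_k-\omega_l|\ge\kappa\Omega$ for $k\neq l$. Then for all $0<\alpha\le\alpha_0$,*

$$\sum_{k=1}^q\Big\lceil\frac{(1-\varepsilon)h(\omega_k)}{\log(\Omega/\alpha)}\Big\rceil\ \le\ n^*(S,\alpha)\ \le\ \sum_{k=1}^q\Big\lceil\frac{(1+\varepsilon)h(\omega_k)}{\log(\Omega/\alpha)}\Big\rceil .$$

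*Proof.* In this proof the constants may depend on $\kappa$. We have $q\le1+2/\kappa$, and $h_k:=h(\omega_k)\asymp\Omega^\gamma$ for large $\Omega$. We number the frequencies so that $h_1\le\dots\le h_q$.

Let $m_k$ be the $k$th term of the upper bound. We apply Theorem 4.2 with $\mathcal E_k=\{\omega_k\}$ and

$$V_k=\Delta(i\omega_k,\eta\Omega),\qquad p_k(s)=(s-i\omega_k+\alpha)^{m_k},\qquad H_k=\alpha^{m_k}/p_k,$$

where $0<\eta\le\delta\kappa$. By (5), $\Lambda_k\le2\Omega\exp(h_k+M\eta\Omega^\gamma)$. We fix $\eta$ so small that $\Lambda_k\le e^{(1+\varepsilon/4)h_k}$ for large $\Omega$. For large $\Omega$ we also have, uniformly in $\alpha$,
$$\varepsilon_k\le\big(2\alpha/(\eta\Omega)\big)^{m_k}\le e^{-(1+\varepsilon/2)h_k}.$$
Hence $\sum_k\varepsilon_k\Lambda_k\to0$ as $\Omega\to\infty$, and the upper bound follows.

Now consider a regulator of order $n=n^*(S,\alpha)$ with decay rate at least $\alpha$. By the upper bound, $n=o(\Omega^\gamma)$ uniformly in $\alpha$. Let $m_k'$ be the number of eigenvalues of $\mathcal G_1$ in the disc $|s-i\omega_k|<\kappa\Omega/2$. Theorem 3.3 gives
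$$m_k'\log(1+\Omega/\alpha)+n\log(1+2/\kappa)\ge(1-o(1))h_k.$$
Thus $m'_k\ge(1-\varepsilon)h_k/\log(\Omega/\alpha)$ for large $\Omega$. The discs are disjoint and the $m_k'$ are integers, so the lower bound follows. ∎

### 7.2 General Exosystems

Nearby frequencies can share the additional eigenvalues of the controller. The amount of sharing is measured by a finite linear program. Let

$$g_{kl}=\log\Big(1+\frac{\langle\omega_k\rangle}{\alpha+|\omega_k-\omega_l|}\Big)$$

and

$$\operatorname{cap}(S,\alpha)=\min\Big\{\sum_{l=1}^qm_l\ \Big|\ m_l\ge0,\ \ \sum_{l=1}^qg_{kl}m_l\ge\langle\omega_k\rangle^\gamma\ \text{ for all }k\Big\}.$$

This is a discrete weighted logarithmic capacity. Capacities play a similar role in Zolotarev's problem on rational functions [5].

**Theorem 7.2.** *For every exosystem with frequencies in $\mathcal F$ and every $0<\alpha\le\alpha_0$,*

$$n^*(S,\alpha)\asymp r+\operatorname{cap}(S,\alpha).$$

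*Moreover, $\operatorname{cap}(S,\alpha)\le M\Omega^\gamma$.*

*Proof.* We begin by grouping the frequencies. Let $\delta_1=\delta/16$. Two frequencies are put in the same group if they have the same sign (zero counts as positive) and their values $\langle\omega\rangle$ lie in the same interval $[(1+\delta_1)^\nu,(1+\delta_1)^{\nu+1})$, $\nu=0,1,\dots$.

In each group $\mathcal E_j$ we pick a frequency $x_j$. We number the groups so that $\Omega_j=\langle x_j\rangle$ is nondecreasing, and we set $I_j=[x_j-2\delta_1\Omega_j,\,x_j+2\delta_1\Omega_j]$. Since $\alpha\le\delta_1$ and there are at most two groups for each $\nu$, the following hold.

(a) If $\omega_k,\omega_l\in\mathcal E_j$, then $|\omega_k-x_j|\le\delta_1\Omega_j$ and $g_{kl}\ge1$.

(b) $\sum_{\Omega_j\le t}\Omega_j^\gamma\le Mt^\gamma$ for all $t>0$, and every real number lies in at most $M$ of the intervals $I_j$.

By (a), a weight $2\Omega_j^\gamma$ at $x_j$ satisfies all the constraints belonging to $\mathcal E_j$. Together with (b), this proves the last claim of the theorem.

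*The lower bound.* Consider a regulator of order $n$ with decay rate at least $\alpha$. We know that $n\ge r$. By Theorem 3.3 there are constants $M_1$ and $c'$ such that the left-hand side of (8) at $\omega_k$ is at least $c'\langle\omega_k\rangle^\gamma$ whenever $\langle\omega_k\rangle^\gamma\ge M_1n$.

Assign each eigenvalue $\mu$ of $\mathcal G_1$ to a nearest point $i\omega_l\in\sigma(S)$. Then $|\omega_k-\omega_l|\le2|\mu-i\omega_k|$ for all $k$, so the term of $\mu$ in (8) at $\omega_k$ is at most $2g_{kl}$. We give $\omega_l$ the weight $2/c'$ for each eigenvalue assigned to it. This satisfies all constraints with $\langle\omega_k\rangle^\gamma\ge M_1n$.

For each group that contains one of the remaining frequencies, we add the weight $2\Omega_j^\gamma$ at $x_j$. By (b), these weights add up to at most $Mn$. Thus $\operatorname{cap}(S,\alpha)\le Mn$.

*The upper bound.* We apply Theorem 4.2 with $V_j=\Delta(ix_j,\delta\Omega_j)$. By (5), $\Lambda_j\le\exp(M\Omega_j^\gamma)$. For nonnegative integers $m_{jl}$, to be chosen below, let

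$$d_j(s)=\prod_{\omega_k\in\mathcal E_j}(s-i\omega_k)^{n_k},\qquad b_j(s)=\prod_{\omega_l\in I_j}(s-i\omega_l+\alpha)^{m_{jl}},\qquad p_j(s)=d_j(s+\alpha)b_j(s).$$

The zeros of $p_j$ lie in $V_j$ and have real part $-\alpha$. Let $r_j=\deg d_j$, let $f_j$ be the remainder of $p_j$ on division by $d_j$, and set $H_j=f_j/p_j$. Then $1-H_j$ has the required zeros.

We next estimate $\varepsilon_j$. Let $\Gamma_j$ be the boundary of $\bigcup_{\omega_k\in\mathcal E_j}\Delta(i\omega_k,\alpha)$, which has length at most $2\pi\alpha r_j$. The function $f_j/d_j$ is the sum of the principal parts of $p_j/d_j$. Hence for $s\notin V_j$,

$$H_j(s)=\frac{d_j(s)}{d_j(s+\alpha)}\cdot\frac1{2\pi i}\int_{\Gamma_j}\frac{d_j(z+\alpha)}{d_j(z)}\,\frac{b_j(z)}{b_j(s)}\,\frac{dz}{s-z}.$$

Both quotients involving $d_j$ have modulus at most $2^{r_j}$, and $|s-z|\ge\alpha$. Every $z\in\Gamma_j$ satisfies $|z-i\omega_k|=\alpha$ for some $\omega_k\in\mathcal E_j$. For this $k$ and for $\omega_l\in I_j$,

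$$\Big|\frac{z-i\omega_l+\alpha}{s-i\omega_l+\alpha}\Big|\le\frac{2\alpha+|\omega_k-\omega_l|}{13\,\delta_1\Omega_j}\le\min\Big\{\frac12,\ Me^{-g_{kl}}\Big\}\le e^{-cg_{kl}} .$$

Consequently,

$$\varepsilon_j\le8^{r_j}\max_{\omega_k\in\mathcal E_j}\exp\Big(-c\sum_{\omega_l\in I_j}g_{kl}m_{jl}\Big).\tag{9}$$

Let $(m_l)$ be an optimal solution of the linear program, and let $m=\operatorname{cap}(S,\alpha)$. If $\omega_k\in\mathcal E_j$ and $\omega_l\notin I_j$, then $|\omega_k-\omega_l|\ge\delta_1\Omega_j$, and so $g_{kl}\le M$. There is therefore a constant $M_2$ such that

$$\sum_{\omega_l\in I_j}g_{kl}m_l\ge\langle\omega_k\rangle^\gamma-Mm\ge\tfrac12\Omega_j^\gamma\qquad\text{if }\omega_k\in\mathcal E_j\text{ and }\Omega_j^\gamma\ge M_2m.\tag{10}$$

Let $L$ be a large integer. We start from $m_{jl}=\lceil Lm_l\rceil$ and increase the exponent belonging to $x_j$ by $Lr_j$. If $\Omega_j^\gamma<M_2m$, we increase it by a further $\lceil L\Omega_j^\gamma\rceil$. By (9), (10) and (a), we have $\varepsilon_j\le\exp(-cL\Omega_j^\gamma/2)$ for all $j$ when $L$ is large.

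Since the $\Omega_j$ grow at least geometrically, we get $\sum_j\varepsilon_j\Lambda_j\le c_0$ for a value of $L$ that depends only on the plant and on $\mathcal F$. Finally, (b) and $\sum_jr_j=r\ge q$ give $\sum_j\deg p_j\le M(r+m)$. ∎

The theorem applies in particular to truncated periodic signals.

**Corollary 7.3.** *Assume that $\mathcal F=\mathbb R$. Let $S$ be diagonal with frequencies $\omega_k=k\omega/\ell$ for $|k|\le\ell$, where $\omega\ge2$ and $\ell\in\mathbb N$. Then for $0<\alpha\le\alpha_0$,*

$$n^*(S,\alpha)\asymp\ell+\omega^\gamma\min\Big\{1,\frac{\ell}{\log(\omega/\alpha)}\Big\}.$$

*Proof.* The weights $m_k=\langle\omega_k\rangle^\gamma/g_{kk}$ are feasible. Since $g_{kk}\ge1$, we have
$$\log(1+\Omega/\alpha)\le g_{kk}+\log(\Omega/\langle\omega_k\rangle)\le Mg_{kk}(\Omega/\langle\omega_k\rangle)^\gamma.$$
Thus $m_k\le M\omega^\gamma/\log(\omega/\alpha)$. Together with $\operatorname{cap}(S,\alpha)\le M\omega^\gamma$, this gives the upper estimate.

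For every $l$,
$$\sum_kg_{kl}\le\log(1+2\omega/\alpha)+2\sum_{j=1}^{2\ell}\log(1+2\ell/j)\le M\big(\log(\omega/\alpha)+\ell\big).$$
Adding the constraints with $\ell/2\le k\le\ell$ yields $c\,\ell\omega^\gamma\le(\log(\omega/\alpha)+\ell)\operatorname{cap}(S,\alpha)$, which gives the lower estimate. ∎

## 8 Robust Control of Heat Equations

We first consider a rod that is heated at one end and observed at the other,

$$x_t=x_{\xi\xi}-x\quad(0<\xi<1),\qquad -x_\xi(0,t)=u(t),\qquad x_\xi(1,t)=0,\qquad y(t)=x(1,t).$$

This is a real, exponentially stable regular linear system on $L^2(0,1)$, with
$$P(s)=\frac1{\sqrt{s+1}\,\sinh\sqrt{s+1}}.$$
Assumption 2.1 holds with $\gamma=1/2$, and we can take $\mathcal F=\mathbb R$. As $\omega\to\infty$ we have $|P(i\omega)|\sim2\omega^{-1/2}e^{-\sqrt{\omega/2}}$.

For the reference signal $\sin\omega t$, Theorem 5.1 shows that the best minimal order controller has rate $\omega^{O(1)}e^{-\sqrt{\omega/2}}$. Theorem 6.1 gives

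$$\alpha_{2k}(S_\omega)\asymp\min\Big\{1,\ k^{-4}\,\omega^{3-3/(2k)}\,e^{-\sqrt{\omega/2}\,/k}\Big\},\qquad 2\le k\le\sqrt\omega/2 .$$

By Theorem 7.1, for every fixed $\alpha\in(0,\alpha_0]$,

$$n^*(S_\omega,\alpha)=(1+o(1))\,\frac{\sqrt{2\omega}}{\log\omega}\qquad\text{as }\omega\to\infty.\tag{11}$$

By Corollary 7.3, about $\log\omega$ equally spaced frequencies with top frequency $\omega$ already raise the least order to $\asymp\sqrt\omega$. It stays of this size until there are about $\sqrt\omega$ frequencies.

Our second example is the heat equation on the unit square from [12, Sec. 7]. Its inputs are the heat fluxes on $\Gamma_1=[0,\frac12]\times\{0\}$ and $\Gamma_2=[\frac12,1]\times\{1\}$, and its outputs are the mean temperatures on these segments. The rest of the boundary is insulated. As in [12], the feedback $u=-y+\tilde u$ gives an exponentially stable regular linear system. The full system has two collocated channels and is not covered by our results. We consider the channel from $\tilde u_1$ to $y_2$, with $\tilde u_2=0$.

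Let $P^0$ be the transfer matrix before the feedback, so that $P=P^0_{21}/\det(I+P^0)$. The boundary averages are bounded functionals on $H^1$. The eigenfunction expansion and dominated convergence therefore give $P^0(s)\to0$ as $|s|\to\infty$ in $|\arg s|\le3\pi/4$.

If $k_t$ is the Neumann heat kernel of $(0,1)$, then $P^0_{21}$ is the Laplace transform of

$$f(t)=2k_t(1,0)\int_{1/2}^1\int_0^{1/2}k_t(\xi,\xi')\,d\xi'\,d\xi .$$

For small $t$ with $|\arg t|\le3\pi/8$, the method of images shows that $k_t(1,0)$ equals $2(\pi t)^{-1/2}e^{-1/(4t)}$ and the double integral equals $(t/\pi)^{1/2}$, both up to factors $1+O(e^{-c/|t|})$. Since $f$ is bounded in this sector,
$$f(t)=\tfrac4\pi e^{-1/(4t)}\big(1+O(e^{-c/|t|})\big)$$
holds in the whole sector. We rotate the Laplace integral to the ray $\arg t=-\frac12\arg s$. With the modified Bessel function $K_1$, this gives

$$P^0_{21}(s)=\frac4\pi\,\frac{K_1(\sqrt s)}{\sqrt s}+O\big(e^{-(1+c)\operatorname{Re}\sqrt s}\big).$$

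Hence $P(s)\sim\sqrt{8/\pi}\,s^{-3/4}e^{-\sqrt s}$ as $|s|\to\infty$ in $|\arg s|\le3\pi/4$. Assumption 2.1 is satisfied with $\gamma=1/2$, and (11) holds for this channel as well.

## A Appendix

The following estimate is a standard application of the Cauchy–Pompeiu formula.

**Lemma A.1.** *Let $V\subset\Delta(0,R)$ be compact, let $0<\tau\le R$, and let $V_\tau$ be the closed $\tau$-neighbourhood of $V$. Assume that $f$ is meromorphic near $V_\tau$, that its poles lie in $V$, and that $|f|\le\varepsilon$ on $V_\tau\setminus V$. Let $f_0$ be the sum of the principal parts of $f$. Then, with an absolute constant $M$,*

$$|f-f_0|\le M\varepsilon R/\tau\ \text{ on }V,\qquad|f_0|\le M\varepsilon R/\tau\ \text{ on }\mathbb C\setminus V.$$

*Proof.* Choose a smooth function $0\le\varphi\le1$ that equals $1$ near $V$, is supported in $V_\tau$, and satisfies $|\bar\partial\varphi|\le M/\tau$. The function $g=\varphi f-f_0$ extends smoothly to $\mathbb C$ and tends to zero at infinity. Moreover, $\bar\partial g=f\,\bar\partial\varphi$, which vanishes outside $V_\tau\setminus V$. With $dA$ denoting area measure, it follows that

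$$|g(s)|\le\frac1\pi\int_{\Delta(0,2R)}\frac{M\varepsilon/\tau}{|s-z|}\,dA(z)\le\frac{4M\varepsilon R}{\tau}\qquad\text{for all }s\in\mathbb C.$$

On $V$ we have $f-f_0=g$, and outside $V$ we have $|f_0|\le|g|+\varepsilon$. ∎

## References

[1] V. D. Blondel, M. Gürbüzbalaban, A. Megretski and M. L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Trans. Automat. Control* 57, 2012.

[2] E. J. Davison. Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem. *IEEE Trans. Automat. Control* 21, 1976.

[3] B. A. Francis and W. M. Wonham. The internal model principle for linear multivariable regulators. *Appl. Math. Optim.* 2, 1975.

[4] C. E. Garcia and M. Morari. Internal model control. 1. A unifying review and some new results. *Ind. Eng. Chem. Process Des. Dev.* 21, 1982.

[5] A. A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR Sbornik* 7, 1969.

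[6] T. Hämäläinen and S. Pohjolainen. A finite-dimensional robust controller for systems in the CD-algebra. *IEEE Trans. Automat. Control* 45, 2000.

[7] D. Henrion and M. L. Overton. Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem. arXiv:math/0603681, 2006.

[8] P. Laakkonen and L. Paunonen. Reduced order internal models in the frequency domain. arXiv:1610.05517, 2016.

[9] B. Li, E. Fridman and G. Weiss. Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control. arXiv:2607.23032, 2026.

[10] H. Logemann and S. Townley. Low-gain control of uncertain regular linear systems. *SIAM J. Control Optim.* 35, 1997.

[11] V. Natarajan and G. Weiss. Minimal order controllers for output regulation of nonlinear systems. arXiv:1901.01389, 2019.

[12] L. Paunonen. Controller design for robust output regulation of regular linear systems. *IEEE Trans. Automat. Control* 61, 2016. Numbering follows arXiv:1506.06606.

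[13] L. Paunonen and D. Phan. Reduced order controller design for robust output regulation. *IEEE Trans. Automat. Control* 65, 2020. arXiv:1811.05893.

[14] L. Paunonen and S. Pohjolainen. The internal model principle for systems with unbounded control and observation. *SIAM J. Control Optim.* 52, 2014.

[15] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] R. Rebarber and G. Weiss. Internal model based tracking and disturbance rejection for stable well-posed systems. *Automatica* 39, 2003.

[17] O. Staffans. *Well-Posed Linear Systems*. Cambridge University Press, 2005.

[18] G. Weiss. Regular linear systems with feedback. *Math. Control Signals Systems* 7, 1994.
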